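\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand\bit[1]{\textit{\textbf{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Square-Root Law for the Best Worst-Case Throughput in the Service-and-Review Common-Pool Resource Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Common-Pool Resource (CPR) game of Gupta, Bopardikar and Srivastava, in which agents divide their time between servicing and reviewing tasks. The pay per review depends on the slack between the total service and review rates, and is zero when the slack is negative. We ask which reward secures the largest fraction of the maximum throughput at every Pure Nash Equilibrium (PNE). The designer knows the total service capacity, that no agent's combined service and review capacity exceeds $1/n$ of it, and that each agent's ratio of review time to service time is below $H$. For fixed $H$ and $n\to\infty$, we show that the smallest worst-case relative loss over all upper semicontinuous rewards is $(C(H)+o(1))/\sqrt n$. The constant is explicit and is less than $1.083$ for every $H$. For concave rewards that vanish at zero slack, as in the original game, the constant is at least $\sqrt H/2$. For $H\le1$ and every $n$, we find an exactly optimal reward among those that are concave in this sense or pay at most $H$ service rewards per review.
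\end{abstract}

\begin{IEEEkeywords}
CPR game, PNE, Price of anarchy, Robust design, Throughput, Utility design.
\end{IEEEkeywords}

\section{Introduction}

A team that checks its own work must decide how much reviewing to do and who should do it. Too little reviewing leaves finished tasks waiting, and reviewing by the wrong members wastes their skills. A manager who knew everyone's speed at both activities could assign the roles directly. Without that knowledge, she has to announce a payment rule and let the members sort themselves.

Gupta, Bopardikar and Srivastava~\cite{GBS} model this situation as a CPR game, building on the fragile commons of~\cite{HGS}. Each serviced task earns a fixed reward. Each reviewed task earns a reward that depends on the slack, i.e., the excess of the total service rate over the total review rate. The stated goal of the team is throughput, the rate of tasks that are both serviced and reviewed. The efficiency analysis in~\cite{GBS}, however, takes the reward as given and compares the PNE with the maximizer of total pay. That benchmark changes with the reward. The resulting bound on the ratio of review rates also does not tend to one as a heterogeneous team grows.

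We ask which reward is best for throughput when the skills of the team are unknown, and how much throughput even that reward must lose. Two effects compete. A reward that rises slowly with the slack attracts enough reviewers only after a large slack has appeared. A reward that rises quickly leads good reviewers to hold back in order to keep their pay high, and worse reviewers take their place. We determine the optimal compromise.

Optimal utility design is well developed for discrete resource allocation~\cite{PCM}. Our game is closer to Cournot competition, where efficiency is usually bounded for a given demand curve~\cite{TX}. Inverse-square-root losses are known for certain fixed mechanisms in large markets~\cite{CT}. When agents submit bids and a center computes the allocation, the proportional mechanism keeps $3/4$ of the optimal welfare~\cite{JT}, and recent uniform-price mechanisms come arbitrarily close to the optimum~\cite{CFS}. In the CPR game the agents choose the rates themselves, and our lower bound shows that no choice of reward removes the loss. Optimal prior-free payment rules are known for a single supplier~\cite{GS,BHM}. The tension between price and quantity instruments goes back to~\cite{W}, and sloped demand curves are used to limit market power in capacity markets~\cite{CS}. To our knowledge, the optimal curve and its loss have not been determined for a game of the present kind.

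Several of our tools are borrowed. We characterize equilibria through the aggregate, as in~\cite{SY}, under curvature conditions of the type used in~\cite{N,A}. Worst cases that set large players against many small ones appear in~\cite{JT}. To treat non-smooth rewards, we touch them from above by smooth functions, as in the theory of viscosity solutions~\cite{CL}; a related comparison with a candidate optimal tariff appears in~\cite{BHM}.

This paper makes three contributions, all based on the equilibrium estimates of Section~\ref{sec:pne}. First, for $H\le1$ and every $n$, we solve the design problem exactly among capped or concave rewards (Section~\ref{sec:exact}). Second, for every fixed $H$, we find the sharp asymptotic loss among all upper semicontinuous rewards, and show that its constant stays bounded as $H$ grows (Section~\ref{sec:law}). Third, we show that concavity, which the assumptions of~\cite{GBS} impose, makes the constant grow like $\sqrt H/2$ (Section~\ref{sec:concave}).

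\section{Background and Problem Formulation}

This section recalls the game of~\cite{GBS} and states the design problem. We write $s_+=\max\{s,0\}$.

\subsection{Problem Description}

A team has finitely many players. Player $i$ has maximum service and review rates $\mu_i^S,\mu_i^R>0$. Let $h_i=\mu_i^S/\mu_i^R$ and $a_i=1+h_i$. She chooses a review rate $\lambda_i^R\in[0,\mu_i^R]$ and services tasks at rate $\lambda_i^S=\mu_i^S-h_i\lambda_i^R$. We choose the unit of time so that $\sum_i\mu_i^S=1$. Define her \emph{load} and her \emph{size} by
\[
y_i=a_i\lambda_i^R\in[0,w_i],\qquad w_i=\mu_i^S+\mu_i^R .
\]
Then $\mu_i^S=w_ih_i/a_i$, and the slack is
\[
x=\sum_i\lambda_i^S-\sum_i\lambda_i^R=1-Y,\qquad Y=\sum_iy_i .
\]

A serviced task pays $r^S$, which we normalize to $1$. A reviewed task pays $r^R(x)$ with probability $1-p(x)$, where $p(x)=1$ for $x<0$. Only the expected pay $\pi(x)=r^R(x)(1-p(x))$ matters, and the expected utility is
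\begin{equation}\label{eq:u}
\tilde u_i=\mu_i^S+\frac{y_i}{a_i}\big(\pi(x)-h_i\big).
\end{equation}
Every PNE has $x\ge0$, because otherwise a reviewing player gains by choosing $y_i=0$.

The throughput is $\tau=\min\{\sum_i\lambda_i^S,\sum_i\lambda_i^R\}$. It equals $\sum_iy_i/a_i$ when $x\ge0$. Raising a load increases $\tau$ when $x>0$, and lowering one increases it when $x<0$. Since $\sum_iw_i>1$, the maximum throughput is
\begin{equation}\label{eq:opt}
\tau^*=\max\Big\{\sum_i\frac{y_i}{a_i}:\ \sum_iy_i=1,\ 0\le y_i\le w_i\Big\}.
\end{equation}

\subsection{A Reward Design Formulation}

Fix an integer $n\ge1$ and a real $H>0$. The designer knows the normalization above and the following two facts about the team.
\begin{itemize}
\item[(T1)] $w_i\le1/n$ for every player.
\item[(T2)] $h_i<H$ for every player.
\end{itemize}
From now on, all teams satisfy (T1)--(T2), so $1/(1+H)\le\tau^*\le1$. The number of players is arbitrary. Condition (T1) quantifies the smallness condition in~\cite[Remark 1]{GBS}. The case $H\le1$, in which reviewing is faster than servicing, is the one emphasized there.

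\begin{definition}[\bit{Design and guarantee}]
A design is a function $\pi:(-\infty,1]\to[0,\infty)$ that vanishes for $x<0$ and is upper semicontinuous. Its guarantee $\gamma(\pi)$ is the infimum of $\tau/\tau^*$ over all teams and all their PNEs. We set $\gamma(\pi)=0$ if some team has no PNE. A design is \emph{capped} if $\pi\le H$. It is \emph{concave} if it is continuous and concave on $[0,1]$ with $\pi(0)=0$.
\end{definition}

\begin{remark}
Every design is realized by a constant $r^R$ and a suitable $p$. Assumptions (A1)--(A2) of~\cite{GBS} give concave designs~\cite[Lemma 3]{GBS}. They also require $\pi(1)=0$, which lets a team of very small players review nothing at a PNE; Assumption (A3) there excludes such teams. We impose neither $\pi(1)=0$ nor (A3).
\end{remark}

\section{Existence, Uniqueness and Throughput of PNE}\label{sec:pne}

We first introduce a class of functions for which first-order conditions determine best responses. These functions will serve both as designs and as majorants of arbitrary designs.

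\begin{definition}[\bit{Regular function}]
Let $J=[0,\bar x]$. Let $\phi:J\to\mathbb R$ be continuous, nondecreasing, and $C^1$ on $(0,\bar x]$. We call $\phi$ \emph{$h$-regular} if, on $(0,\bar x]$, we have $\phi'>0$ wherever $\phi\le h$, and
\[
b_h(x)=\min\Big\{\frac1n,\ \frac{(\phi(x)-h)_+}{\phi'(x)}\Big\}
\]
is nondecreasing. A positive number divided by zero is $+\infty$, and $b_h(0):=b_h(0^+)$. We call $\phi$ \emph{regular} if it is $h$-regular for all $h\in(0,H)$.
\end{definition}

As shown in Appendix~\ref{app:pne}, either of the following conditions on $(0,\bar x]$ makes every $b_h$ nondecreasing.
\begin{itemize}
\item[(R1)] $\phi>0$, and $\phi/\phi'$ is nondecreasing.
\item[(R2)] $e^{-nx}\phi'(x)$ is nonincreasing.
\end{itemize}

\begin{proposition}[\bit{Unique PNE}]\label{prop:pne}
Let $\pi$ be a design that is regular on $[0,1]$ and equals $H$ on $[\ell,1]$, for some $\ell\in(0,1)$. Suppose that $\pi(0)=0$ or $\pi'(0^+)=\infty$. Then every team has a unique PNE. It satisfies $0<x<\ell$, $\pi'(x)>0$, and
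\begin{equation}\label{eq:foc}
y_i=\min\Big\{w_i,\ \frac{(\pi(x)-h_i)_+}{\pi'(x)}\Big\}.
\end{equation}
\end{proposition}

\begin{proposition}[\bit{Throughput at the PNE}]\label{prop:thr}
At the PNE of Proposition~\ref{prop:pne}, write $\pi=\pi(x)$ and $\delta=\pi'(x)/n$. Then
\begin{equation}\label{eq:thrA}
\frac{\tau}{\tau^*}\ge Y-\max_{0\le z\le\pi/\delta}\frac{z(Y-z)\delta}{1+\pi}.
\end{equation}
Moreover, there is $d\in[0,1]$ such that
\begin{equation}\label{eq:thrB}
1-\frac{\tau}{\tau^*}\le\frac xY+\frac{d(1-d)\delta}{1+\pi},\qquad d(\pi-\delta)\le1+(1+H)x .
\end{equation}
\end{proposition}

The next result is a converse to~\eqref{eq:thrA}, and it requires no regularity of the design.

\begin{proposition}[\bit{Cost of a steep reward}]\label{prop:bad}
Let $\pi$ be any design, $x_0\in[0,1)$, and $Y=1-x_0$. Let $\phi$ be regular and $C^1$ on $J=[0,\min\{1,x_0+1/n\}]$. Suppose that
\[
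\pi\le\phi\ \text{on }J,\qquad \pi(x_0)=\phi(x_0)=:\pi_0\in(0,H],\qquad \phi'(x_0)\ge n\delta>0 .
\]
Then, for every $z\in(0,Y)$ with $\delta z\le\pi_0$ and $(Y-z)\pi_0\le1$,
\begin{equation}\label{eq:bad}
\gamma(\pi)\le Y-\frac{z(Y-z)\delta}{1+\pi_0}.
\end{equation}
\end{proposition}

The three propositions are proved in Appendices~\ref{app:pne}--\ref{app:bad}.

\medskip\noindent\textbf{Example 1:} A sharply decaying $p(x)=e^{-Ax}$ is suggested in~\cite{GBS}. Take $H\le1$ and $\pi(x)=H(1-e^{-Ax})$. At any fixed level $\pi_0\in(0,H)$, we have $x_0\to0$ and $\delta=\pi'(x_0)/n\to\infty$ as $A\to\infty$. Apply Proposition~\ref{prop:bad} with $\phi=\pi$ and $z=\pi_0/\delta$, and then let $\pi_0\to H$. This gives $\limsup_{A\to\infty}\gamma(\pi)\le1/(1+H)$ for every $n$. Thus, for $H=1$, an ever sharper penalty loses half of the throughput in the worst case.

\section{The Optimal Reward}\label{sec:exact}

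We now construct a design for which the right side of~\eqref{eq:thrA} is the same at every possible equilibrium slack. Let $\psi(r)=r-1-\log r$. Define $0<t_0<t_1$ by
\begin{equation}\label{eq:t}
(1+t_1)\exp\Big\{4n\,\psi\Big(\frac{2+t_1}{2+2t_1}\Big)\Big\}=1+H,\qquad
\int_{t_0}^{t_1}e^{1/(ns)}ds=\frac{t_1(1+t_1)}{2+t_1}\,e^{1/(nt_1)} .
\end{equation}
The first left side increases from $1$ to $\infty$ with $t_1$, and the integral diverges as $t_0\to0$. Hence both numbers exist and are unique. Put
\[
\rho=\frac1{1+t_0},\qquad u(t)=e^{-1/(nt)}\int_{t_0}^te^{1/(ns)}ds,\qquad X(t)=1-\rho\big(1+t-u(t)\big).
\]
The function $X$ increases on $[t_0,t_1]$ from $0$ to $x_s:=X(t_1)<1-\rho$. Define
\begin{equation}\label{eq:star}
\pi^\star(x)=\begin{cases}
X^{-1}(x),&0\le x\le x_s,\\
(1+H)\exp\{-4n\,\psi(\rho/(1-x))\}-1,&x_s\le x\le1-\rho,\\
H,&x\ge1-\rho .
\end{cases}
\end{equation}

\begin{theorem}[\bit{Exact optimal reward}]\label{thm:exact}
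For every $n\ge1$ and $H>0$, the following statements hold:
\begin{enumerate}
\item[(i)] under $\pi^\star$, every team has a unique PNE, and
\[
\gamma(\pi^\star)\ge\rho\ge1-\sqrt{\frac{\log(1+H)}{2n}} ;
\]
\item[(ii)] if $H\le1$, then $\gamma(\pi)\le\rho$ for every design $\pi$ that is capped or concave.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:exact}.
\end{proof}

Since $\pi^\star$ is capped, the optimal price of anarchy for throughput in this class of designs is exactly $1+t_0$ when $H\le1$.

\section{Inefficiency in Large Teams}

In this section, $H$ is fixed but arbitrary, and $n\to\infty$.

\subsection{Arbitrary Rewards}\label{sec:law}

For $t\in[0,H]$, let
\[
g(t)=\begin{cases}1/4,&t\le2,\\ (t-1)/t^2,&t\ge2,\end{cases}\qquad G(t)=\int_0^t\frac{g(s)}{1+s}\,ds .
\]
Set $C(H)=\sqrt{2G(H)}$. Integration gives
\begin{equation}\label{eq:C}
C(H)^2=\begin{cases}
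\frac12\log(1+H),&H\le2,\\[3pt]
\frac12\log3+4\log\frac{3H}{2(1+H)}+\frac2H-1,&H\ge2 .
\end{cases}
\end{equation}
With $\ell=C(H)/\sqrt n$, define on $[0,1]$
\begin{equation}\label{eq:pin}
F_n(x)=G(H)-\frac n2(\ell-x)_+^2,\qquad \pi_n(x)=G^{-1}(F_n(x)).
\end{equation}

\begin{theorem}[\bit{Square-root law}]\label{thm:law}
For every fixed $H>0$,
\[
\lim_{n\to\infty}\sqrt n\,\Big(1-\sup_\pi\gamma(\pi)\Big)=C(H),
\]
where the supremum is over all designs. For large $n$, every team has a unique PNE under $\pi_n$, and $\gamma(\pi_n)\ge1-C(H)/\sqrt n-O(1/n)$, with an implied constant depending on $H$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:law}.
\end{proof}

As $H\to\infty$, the constant increases to $(\frac92\log3-4\log2-1)^{1/2}<1.083$. This saturation comes from the requirement that reviewed tasks first be serviced. A player who withholds one review services $h_i$ tasks instead. Total service is close to $\tau$, so little reviewing can be withheld when the marginal players have large $h_i$. The constraint on $d$ in~\eqref{eq:thrB} expresses this fact.

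\medskip\noindent\textbf{Example 2:} For $H\le2$, the design~\eqref{eq:pin} is the rising side of a Gaussian curve:
\[
1+\pi_n(x)=(1+H)\,e^{-2n(\ell-x)_+^2},\qquad \ell=\sqrt{\log(1+H)/(2n)} .
\]
It is continuous at zero slack and satisfies (R1). Since $\delta=4(1+\pi_n)(\ell-x)$, inequality~\eqref{eq:thrA} gives $\gamma(\pi_n)\ge1-\ell$ for every $n$.

\subsection{Concave Rewards}\label{sec:concave}

For large $H$, the design $\pi_n$ starts gently and then steepens. A concave design cannot do this, and the saturation disappears.

\begin{theorem}[\bit{Cost of concavity}]\label{thm:concave}
Let $\gamma_n^{\rm c}$ be the supremum of $\gamma(\pi)$ over concave designs. For every fixed $H>0$,
\[
\liminf_{n\to\infty}\sqrt n\,(1-\gamma_n^{\rm c})\ge\tfrac12\sqrt H .
\]
If $H\ge\frac12$ and $4n>H+\frac12$, then $\sqrt n\,(1-\gamma_n^{\rm c})\le\frac12\sqrt{H+1/2}$.
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:concave}.
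\end{proof}

\section{Numerical Illustrations}

The tables below give rounded values of the preceding formulas. The left table, for $H=1$, compares the exact value $\rho$ with the bound in Example 2. The right table compares the constant in Theorem~\ref{thm:law} with the interval supplied by Theorem~\ref{thm:concave}.
\begin{center}
\begin{tabular}{c|cc}
$n$&$\rho$&$1-\sqrt{\log 2/(2n)}$\\\hline
1&0.688&0.411\\
10&0.851&0.814\\
100&0.945&0.941
\end{tabular}
\qquad\qquad
\begin{tabular}{c|cc}
$H$&$C(H)$&concave designs\\\hline
1&0.589&$[0.500,\ 0.613]$\\
10&0.995&$[1.581,\ 1.621]$\\
100&1.073&$[5.000,\ 5.013]$
\end{tabular}
\end{center}
At $H=1$, concavity raises the asymptotic loss by less than five percent. At $H=100$, it multiplies the loss by more than four.

\section{Conclusions and Future Directions}

We treated the review reward as a design variable and measured it against the maximum throughput. For fixed $H$, the best worst-case loss is asymptotic to $C(H)/\sqrt n$. This constant is bounded in $H$, while its counterpart for concave designs is not. For $H\le1$, we also found an exactly optimal design among capped or concave designs.

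Several questions remain. We have not shown that $\pi^\star$ is exactly optimal against designs that are neither capped nor concave; for $H\le1$, Theorem~\ref{thm:law} limits their advantage to $o(n^{-1/2})$. Our worst-case teams contain many small players, so the constant may improve when all sizes are equal. It would also be interesting to let the reward depend on the two total rates separately.

\appendix

\subsection{Proof of Proposition~\ref{prop:pne} [Unique PNE]}\label{app:pne}

We first verify the two sufficient conditions. Under (R1), $(\phi-h)_+/\phi'=(1-h/\phi)_+\,\phi/\phi'$ is nondecreasing. Under (R2), let $b=b_h(x)>0$ and $s>0$. Then $\phi(x)>h$ and $\phi(x)-h\ge b\phi'(x)$. Since $b\le1/n$,
\[
\phi(x+s)-h\ge\phi'(x+s)\Big(be^{-ns}+\frac{1-e^{-ns}}n\Big)\ge b\,\phi'(x+s).
\]
Thus $b_h(x+s)\ge b$.

\begin{lemma}[\bit{Best response under a majorant}]\label{lem:br}
Consider a design $\pi$, a profile with slack $x\ge0$, and a player $i$. Let $\phi$ be $h_i$-regular on an interval containing $[0,x+y_i]$, with $\pi\le\phi$ there and $\pi(x)=\phi(x)$. If $y_i=\min\{w_i,b_{h_i}(x)\}$, where $b_{h_i}$ is computed from $\phi$, then $y_i$ is a best response under $\pi$.
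\end{lemma}
\begin{proof}
A deviation to $y\le\min\{w_i,x+y_i\}$ gives slack $x'=x+y_i-y\ge0$. Let $V(y)=y(\phi(x')-h_i)$. For $x'>0$, we have $V'(y)=\phi(x')-h_i-y\phi'(x')$, so
\begin{equation}\label{eq:sign}
V'(y)>0\ \text{ if }y<b_{h_i}(x'),\qquad V'(y)<0\ \text{ if }y>b_{h_i}(x').
\end{equation}
If $y<y_i$, then $b_{h_i}(x')\ge b_{h_i}(x)\ge y_i>y$. If $y>y_i$, then $y_i<w_i$, so $b_{h_i}(x')\le b_{h_i}(x)=y_i<y$. Hence $y_i$ maximizes $V$, and $V(y_i)\ge V(0)=0$. Replacing $\phi$ by $\pi$ preserves the value at $y_i$ and raises no other value. A deviation to negative slack yields $-h_iy<0$. The claim follows from~\eqref{eq:u}.
\end{proof}

\textit{Proof of Proposition~\ref{prop:pne}:} Take $\phi=\pi$. Each $b_h$ is continuous, with $b_h(0)=0$ and $b_h(\ell)=1/n$. Therefore
\[
x\mapsto x+\sum_i\min\{w_i,b_{h_i}(x)\}
\]
is continuous and strictly increasing, vanishes at $0$, and exceeds $1$ at $\ell$. It equals $1$ at a unique $x\in(0,\ell)$, which gives a PNE by Lemma~\ref{lem:br}.

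Conversely, consider any PNE. If $x=0$, then~\eqref{eq:sign} and $b_h(0)=0$ show that a player with $y_i>0$ gains by lowering her load slightly. So $x>0$, and~\eqref{eq:sign} forces~\eqref{eq:foc}. This proves uniqueness. Finally, $\pi'(x)=0$ would give $Y=\sum_iw_i>1$, which is impossible. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:thr} [Throughput at the PNE]}

Let $y^*$ solve~\eqref{eq:opt}. Write $\lambda_i=y_i/a_i$, $\lambda_i^*=y_i^*/a_i$, $q=1+\pi$, and $z_i=\min\{1,(\pi-h_i)_+/\delta\}$. By~\eqref{eq:foc} and (T1), $y_i\ge z_iw_i\ge z_iy_i^*$. Also $y_i=0$ when $a_i\ge q$.

\medskip\noindent\textbf{Step 1:} \textit{We prove~\eqref{eq:thrA}.} Since $\sum_ia_i\lambda_i^*=1$,
\begin{equation}\label{eq:split}
\tau=\frac Yq+\sum_iy_i\Big(\frac1{a_i}-\frac1q\Big)_+\ \ge\ \sum_i\lambda_i^*\Big[\frac{Ya_i}q+z_i\Big(1-\frac{a_i}q\Big)_+\Big].
\end{equation}
If $z_i\in\{0,1\}$, the bracket is at least $Y$. Otherwise $q-a_i=\delta z_i<\pi$, and the bracket equals $Y-z_i(Y-z_i)\delta/q$. As $\sum_i\lambda_i^*=\tau^*$, this proves~\eqref{eq:thrA}.

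\medskip\noindent\textbf{Step 2:} \textit{We prove~\eqref{eq:thrB}.} From $\sum_i(y_i^*-y_i)=x$, we get
\[
\tau^*-\tau=\frac xq+\frac1q\sum_i(\lambda_i^*-\lambda_i)(\pi-h_i).
\]
A summand is positive only for $i$ in $P=\{i:\lambda_i^*>\lambda_i,\ h_i<\pi\}$. Put $d_i=1-\lambda_i/\lambda_i^*$ on $P$ and $d_i=0$ elsewhere, and let $d=\sum_i\lambda_i^*d_i/\tau^*$. For $i\in P$, we have $z_i\le1-d_i<1$, and hence $\pi-h_i=\delta z_i\le\delta(1-d_i)$. By Jensen's inequality, the sum is at most
\[
\delta\sum_i\lambda_i^*d_i(1-d_i)\le\delta\,\tau^*d(1-d).
\]
Also $1/q\le\tau^*/Y$ by~\eqref{eq:split}. This gives the first inequality.

For $i\in P$, we have $\lambda_i^S=h_i(\mu_i^R-\lambda_i)\ge(\pi-\delta)\lambda_i^*d_i$. Total service is $\tau+x$, so $(\pi-\delta)d\,\tau^*\le\tau^*+x$. The second inequality follows from $\tau^*\ge1/(1+H)$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:bad} [Cost of a steep reward]}\label{app:bad}

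Let $\bar\delta=\phi'(x_0)/n$ and $\bar z=\min\{z,\pi_0/\bar\delta\}$. Then $\bar z\le z$ and $\bar\delta\bar z\ge\delta z$, so it suffices to prove~\eqref{eq:bad} with $(\bar z,\bar\delta)$ in place of $(z,\delta)$. Put $h=\pi_0-\bar\delta\bar z\in[0,\pi_0)$. Either $\bar z=z$ or $h=0$, and in both cases
\begin{equation}\label{eq:feas}
(1+h)(Y-\bar z)\pi_0<1+\pi_0 .
\end{equation}
We may assume $h>0$. Indeed, a slight decrease of $\bar z$ makes $h$ positive and preserves~\eqref{eq:feas}, and the bound to be proved is continuous in $\bar z$.

For a large integer $m$, consider two classes of players. The first has $n$ players, each with ratio $h$, size $1/n$, and load $\bar z/n$. The second has $m$ players, each with load, ratio and size
\[
y'=\frac{Y-\bar z}m,\qquad h'=\pi_0-n\bar\delta y',\qquad w'=\frac{1+h'}{m(1+h)h'} .
\]
The total service capacity is $h/(1+h)+1/(1+h)=1$, and the slack is $x_0$. As $m\to\infty$, $h'$ increases to $\pi_0$. Hence, by~\eqref{eq:feas}, $0<h'<H$ and $y'\le w'\le1/n$ for large $m$.

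Since $b_h(x_0)=\bar z/n$ and $b_{h'}(x_0)=y'$, Lemma~\ref{lem:br} shows that this profile is a PNE. Assigning all reviewing to the first class gives $\tau^*\ge1/(1+h)$. Therefore
\[
\gamma(\pi)\le\bar z+(Y-\bar z)\frac{1+h}{1+h'}\ \longrightarrow\ Y-\frac{\bar z(Y-\bar z)\bar\delta}{1+\pi_0}
\]
as $m\to\infty$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:exact} [Exact optimal reward]}\label{app:exact}

\begin{lemma}[\bit{Homogeneous teams}]\label{lem:hom}
Let $\gamma=\gamma(\pi)>0$, $h\in(0,H)$, and $N_h=\lceil n(1+h)/h\rceil$. There is $x\in[0,1-\gamma]$ such that $\pi(x)\ge h$ and
\begin{equation}\label{eq:double}
\pi(x+s)-h\le2(\pi(x)-h)\qquad\text{for }0\le s\le\gamma/(2N_h).
\end{equation}
Moreover, $\pi(x_H)\ge H$ for some $x_H\in[0,1-\gamma]$.
\end{lemma}
\begin{proof}
Take $N_h$ players of ratio $h$ and size $(1+h)/(hN_h)$, and one of their PNEs. Here $\tau/\tau^*=Y$, so $Y\ge\gamma$ and some player has $y_i\ge\gamma/N_h$. She does not gain by stopping, so $\pi(x)\ge h$. She does not gain by lowering her load by $s$, so $(y_i-s)(\pi(x+s)-h)\le y_i(\pi(x)-h)$. This gives~\eqref{eq:double}. The last claim follows by letting $h\to H$ and using upper semicontinuity.
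\end{proof}

\noindent\textbf{Step 1:} \textit{We show that $\pi^\star$ is regular and that, for $0<x<1-\rho$,}
\begin{equation}\label{eq:equal}
Y-\max_{0\le z\le\pi/\delta}\frac{z(Y-z)\delta}{1+\pi}=\rho,\qquad\text{where }Y=1-x,\ \pi=\pi^\star(x),\ \delta=(\pi^\star)'(x)/n .
\end{equation}
The maximum is attained at $z=\min\{Y/2,\pi/\delta\}$.

We have $u(t_0)=0$ and $u'=1+u/(nt^2)$. Hence $X(t_0)=0$, and $X'=\rho u/(nt^2)>0$ for $t>t_0$. In particular, $(\pi^\star)'(0^+)=\infty$. By~\eqref{eq:t}, $u(t_1)=t_1(1+t_1)/(2+t_1)$, so
\[
1-x_s=\rho\,\frac{2+2t_1}{2+t_1}\in(\rho,2\rho).
\]
The first equation in~\eqref{eq:t} now shows that $\pi^\star$ is continuous at $x_s$.

On the first arc of~\eqref{eq:star}, $\pi=t$ and $\pi/\delta=\rho u/t$. The function $t-u$ is decreasing and is positive at $t_1$. Thus $u/t=1-(t-u)/t$ is increasing, and so is $\pi/\delta$. At $t_1$ we have $\pi/\delta=Y/2$, and $Y$ is decreasing, so the maximizer on this arc is $z=\rho u/t$. Then $Y-z=\rho(1+t)(1-u/t)$, and the maximum is $\rho(t-u)=Y-\rho$.

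On the second arc, differentiation gives
\[
\delta=\frac{4(1+\pi)(Y-\rho)}{Y^2},\qquad\frac\pi\delta=\frac{\pi}{1+\pi}\cdot\frac{Y^2}{4(Y-\rho)} .
\]
Both factors of $\pi/\delta$ increase with $x$, because $\rho<Y<2\rho$. Their product is $Y/2$ at $x_s$. So the maximizer is $z=Y/2$, and the maximum is again $Y-\rho$.

The two values of $\pi/\delta$ agree at $x_s$, and $\delta\to0$ as $x\to1-\rho$. Hence $\pi^\star$ is $C^1$ on $(0,1]$ and satisfies (R1). Its derivative is positive wherever $\pi^\star<H$, so it is regular.

\medskip\noindent\textbf{Step 2:} \textit{We prove (i).} Proposition~\ref{prop:pne}, together with~\eqref{eq:thrA} and~\eqref{eq:equal}, gives uniqueness and $\gamma(\pi^\star)\ge\rho$. Since $z(Y-z)\le1/4$, identity~\eqref{eq:equal} also gives $(\log(1+\pi^\star))'\ge4n(1-\rho-x)$. Integrating over $(0,1-\rho)$ yields $\log(1+H)\ge2n(1-\rho)^2$.

\medskip\noindent\textbf{Step 3:} \textit{We touch a supposedly better design from above.} Let $H\le1$, and suppose that a capped or concave design has $\gamma(\pi)>\rho$. Choose $0<\sigma<\gamma(\pi)-\rho$. Let $x_H$ be the smallest point with $\pi(x_H)\ge H$. By Lemma~\ref{lem:hom}, $x_H+\sigma<1-\rho$. Set $I=[0,1]$ if $\pi$ is capped, and $I=[0,x_H]$ otherwise. In both cases $\pi\le H$ on $I$. Let
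\[
c=\max_{x\in I}\frac{\pi(x)}{\pi^\star(x+\sigma)},
\]
and let $x_0$ attain the maximum. Evaluating at $x_H$ shows that $c>1$. Since $\pi(x_0)\le H$, it follows that $\hat x:=x_0+\sigma<1-\rho$.

The function $\phi=c\,\pi^\star(\cdot+\sigma)$ is $C^1$ on $[0,1]$ and regular by (R1). It majorizes $\pi$ on $I$, with equality at $x_0$. If $\pi$ is not capped, then it is concave and $x_0>0$, and its left derivative at $x_0$ is at least $\phi'(x_0)$. In that case, replace $\phi$ by the supporting line with this left derivative as slope. The line majorizes $\pi$ on $[0,1]$ and is regular by (R2).

\medskip\noindent\textbf{Step 4:} \textit{We prove (ii).} Let $\hat Y,\hat\pi,\hat\delta$ be the quantities in~\eqref{eq:equal} at $\hat x$, and let $z$ be the maximizer there. Apply Proposition~\ref{prop:bad} with $\pi_0=c\hat\pi$, $\delta=c\hat\delta$, and $Y=\hat Y+\sigma$. We have $\delta z\le\pi_0$, and $(Y-z)\pi_0\le1$ because $H\le1$. Since $c\hat\delta/(1+c\hat\pi)\ge\hat\delta/(1+\hat\pi)$,
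\[
\gamma(\pi)\le\sigma+\hat Y-\frac{z(\hat Y-z)\hat\delta}{1+\hat\pi}=\sigma+\rho .
\]
This contradicts the choice of $\sigma$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:law} [Square-root law]}\label{app:law}

An arbitrary design may exceed $H$, and Proposition~\ref{prop:bad} does not apply at such points. The following lemma shows that a good design passes each level below $H$ slowly enough for our purposes.

\begin{lemma}[\bit{Local cap}]\label{lem:cap}
Fix $D>0$ and $h\in(0,H)$. There is a constant $B$ such that, for all large $n$, every design with $\gamma(\pi)\ge1-D/\sqrt n$ has a point $x_1\ge0$ satisfying
\[
x_1+\frac2n\le\frac D{\sqrt n},\qquad\pi(x_1)>h,\qquad\pi\le h+\frac B{\sqrt n}\ \text{ on }\Big[0,x_1+\frac2n\Big].
\]
\end{lemma}
\begin{proof}
Let $j=\lceil(1+h)/h\rceil$, $k=8j(1+H)$, and $\bar h=(h+H)/2$. For large $n$, we have $\gamma(\pi)\ge1/2$. Since $N_{\bar h}\le jn$, Lemma~\ref{lem:hom} gives $x_2\le D/\sqrt n$ with $\pi(x_2)\ge\bar h$ and
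\[
\pi(x)-h\le2(\pi(x_2)-h)\qquad\text{for }x_2\le x\le x_2+2/(kn).
\]
Let $x_1$ maximize $(\pi(x)-h)e^{-knx}$ on $I=[0,x_2+2/(kn)]$. The maximum is positive, and $2<e$ implies $x_1<x_2+1/(kn)$. Put $\varepsilon=\pi(x_1)-h>0$. Then
\[
\pi(x)\le\phi(x):=h+\varepsilon e^{kn(x-x_1)}\qquad\text{on }I,
\]
with equality at $x_1$. Let $\varepsilon'=\min\{\varepsilon,H-h\}$ and $h'=h+\varepsilon'/2$. Direct computation shows that $\phi$ is $h$-regular and $h'$-regular, with $b_h\equiv1/(kn)$ and $b_{h'}(x_1)\ge1/(2kn)$.

Let $Y=1-x_1$, which is at least $1/2$ for large $n$. We form a team of two classes. The first has $jn$ players, each with ratio $h$, load $1/(kn)$, and size $W/(jn)$. The second consists of players of ratio $h'$ who review full time, with sizes at most $1/(2kn)$ and total size $Y-j/k$. The normalization determines $W$:
\[
\frac{Wh}{1+h}=1-\Big(Y-\frac jk\Big)\frac{h'}{1+h'} .
\]
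Thus $1/(1+H)\le W\le j$, so the sizes in the first class lie in $[1/(kn),1/n]$. The slack is $x_1$, and $[0,x_1+y_i]\subseteq I$ for every player. By Lemma~\ref{lem:br}, the profile is a PNE.

Since $j/k=1/(8(1+H))$, a load of $1/(4(1+H))$ can be moved from the second class to the first. Therefore
\[
\frac D{\sqrt n}\ge\tau^*-\tau\ge\frac1{4(1+H)}\Big(\frac1{1+h}-\frac1{1+h'}\Big)\ge\frac{\varepsilon'}{8(1+H)^3}.
\]
For large $n$, this forces $\varepsilon=\varepsilon'\le8(1+H)^3D/\sqrt n$. The inequality $\bar h-h\le\varepsilon e^{kn(x_2-x_1)}$ then gives $x_2-x_1\ge2/n$ for large $n$. On $[0,x_1+2/n]$ we have $\pi\le\phi\le h+e^{2k}\varepsilon$, which completes the proof.
\end{proof}

\textit{Proof of Theorem~\ref{thm:law}:} Write $C=C(H)$.

\medskip\noindent\textbf{Step 1:} \textit{We give a criterion for (R2).} Extend $G$ affinely beyond $H$, with slope $G'(H)$. Then $G$ is a $C^1$ bijection of $[0,\infty)$, and $\log(G'\circ G^{-1})$ is Lipschitz with some constant $\Lambda=\Lambda(H)$. Suppose that $F\ge0$ is $C^1$, that $0\le F'\le n/(2\Lambda)$, and that $e^{-nx/2}F'$ is nonincreasing. For $\phi=G^{-1}\circ F$,
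\[
e^{-nx}\phi'=\big(e^{-nx/2}F'\big)\cdot\frac{e^{-nx/2}}{G'(\phi)}
\]
is a product of nonnegative nonincreasing functions. So $\phi$ satisfies (R2).

\medskip\noindent\textbf{Step 2:} \textit{We bound the loss of $\pi_n$.} The derivative $F_n'=n(\ell-x)_+$ is nonincreasing and at most $C\sqrt n$. By Step 1, Proposition~\ref{prop:pne} applies for large $n$. At the PNE, $x<\ell$ and
\[
\frac{\delta}{1+\pi}=\frac{\ell-x}{g(\pi)},\qquad\text{so that}\qquad\delta=O(n^{-1/2}).
\]
Consider $d$ in~\eqref{eq:thrB}. If $\pi\le2$, then $d(1-d)\le1/4=g(\pi)$. If $\pi>2$, then $d\le1/\pi+O(n^{-1/2})$. As $d(1-d)$ is Lipschitz and increases on $[0,1/2]$, we get $d(1-d)\le g(\pi)+O(n^{-1/2})$. Since $g\ge g(H)>0$, in both cases
\[
1-\tau/\tau^*\le x+(\ell-x)+O(1/n)=C/\sqrt n+O(1/n),
\]
uniformly over teams.

\medskip\noindent\textbf{Step 3:} \textit{We touch a supposedly better design from above.} Fix $0<D<C$. Suppose that, for arbitrarily large $n$, some design has $\gamma(\pi)\ge1-D/\sqrt n$. All constants below depend only on $H$ and $D$. Put $\kappa=(C-D)^2/4$, and choose $h\in(0,H)$ with $G(h)\ge G(H)-\kappa$. Take $x_1$ from Lemma~\ref{lem:cap}, and let $J=[0,x_1+2/n]$. On $J$, we have $F_n\le G(H)-2\kappa$, and $\pi<H$ for large $n$. Define
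\[
F(x)=F_n(x)+n^{-1/4}e^{n(x-x_1)/2},\qquad c=\max_{x\in J}\big[G(\pi(x))-F(x)\big],
\]
and let $x_0$ attain the maximum. Evaluating at $x_1$ gives $c\ge\kappa-n^{-1/4}\ge\kappa/2$ for large $n$.

On $[x_1+1/n,x_1+2/n]$, the function $G(\pi)$ exceeds its value at $x_1$ by at most $O(n^{-1/2})$. On the same interval, $F$ exceeds $F(x_1)$ by at least $(e^{1/2}-1)n^{-1/4}$. Hence $x_0<x_1+1/n$, and $[0,x_0+1/n]\subseteq J$.

Let $\phi=G^{-1}(F+c)$. It majorizes $\pi$ on $J$, with equality at $x_0$. On $J$, we have $0<F'=O(n^{3/4})$, and $e^{-nx/2}F'$ is nonincreasing. By Step 1, $\phi$ is regular for large $n$.

\medskip\noindent\textbf{Step 4:} \textit{We obtain a contradiction.} Let $\pi_0=\pi(x_0)$. Since $G(\pi_0)\ge c$ and $G'\le1/4$, we have $2\kappa\le\pi_0<H$. Also $\phi'(x_0)\ge n\delta$, where
\[
\delta=\frac{(\ell-x_0)(1+\pi_0)}{g(\pi_0)}
\]
is positive and $O(n^{-1/2})$. Put $Y=1-x_0$, $d=\min\{1/2,1/\pi_0\}$, and $z=Y-d$. For large $n$, all hypotheses of Proposition~\ref{prop:bad} hold, and $z(Y-z)=g(\pi_0)-dx_0$. Therefore
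\[
\gamma(\pi)\le1-x_0-(\ell-x_0)+O(1/n)=1-C/\sqrt n+O(1/n).
\]
For large $n$, this contradicts $\gamma(\pi)\ge1-D/\sqrt n$. Since $D<C$ was arbitrary, the theorem follows. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:concave} [Cost of concavity]}\label{app:concave}

\noindent\textbf{Step 1:} \textit{We prove the lower bound.} Fix $0<D<\sqrt H/2$. Choose $0<\varepsilon<\min\{1,H\}$ with $(H-\varepsilon)/(1+\varepsilon)>4D^2$. Suppose that a concave design has $\gamma(\pi)\ge1-D/\sqrt n$, with $n$ large. By Lemma~\ref{lem:hom}, $\pi(x_H)\ge H$ for some $x_H\le D/\sqrt n$. Choose $x_0\in(0,x_H)$ with $\pi(x_0)=\varepsilon$.

A supporting line at $x_0$ has slope at least $n\delta$, where $\delta=(H-\varepsilon)/(D\sqrt n)$. This line is regular by (R2). For large $n$, Proposition~\ref{prop:bad} applies with $z=Y/2$ and gives
\[
1-\gamma(\pi)\ge\frac{Y^2(H-\varepsilon)}{4(1+\varepsilon)D\sqrt n}>\frac D{\sqrt n},
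\]
because $Y\ge1-D/\sqrt n$. This is a contradiction.

\medskip\noindent\textbf{Step 2:} \textit{We prove the upper bound.} Let $c=H+1/2\ge1$ and $\ell=\sqrt{c/(4n)}<1$. Define a concave design by
\[
\pi(0)=0,\qquad\pi'(x)=\frac c\ell\min\{1,\ c(1-v)_+\},\qquad v=x/\ell .
\]
Then $\pi=c-1/2=H$ on $[\ell,1]$. Condition (R2) holds, so Proposition~\ref{prop:pne} applies.

For $v\le1-1/c$, we have $(1-v)(1+\pi)=(1-v)(1+cv)\ge1$. For $1-1/c\le v\le1$, we have $1+\pi\ge c$. In both cases, $\min\{1,c(1-v)\}\le(1-v)(1+\pi)$. Since $c/\ell=4n\ell$, this gives $\delta\le4(\ell-x)(1+\pi)$. By~\eqref{eq:thrA}, $\tau/\tau^*\ge1-x-(\ell-x)=1-\ell$. \hfill$\square$

\end{document}
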